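# Embedding uncertainty has a polynomial price in high-dimensional optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aggregated surrogates describe a high-dimensional objective as a weighted sum of functions of low-dimensional linear embeddings. We ask what it costs not to know the embeddings. For worst-case smooth components the cost is exponential in the dimension $d$. We prove that it becomes polynomial once each component carries a small Matérn perturbation. For $m$ arbitrary Hölder components on embeddings of bounded dimension, with perturbations of size $\eta$, we obtain expected regret $\mathrm{poly}(d,m,1/\eta,\log T)\sqrt T$ from $T$ noisy evaluations. The domain is any compact convex set, and all evaluations lie inside it. The embeddings need not be separated, well conditioned or identifiable, and the weights may be arbitrarily small. Aggregated Matérn priors of every smoothness are a special case. The expected number of distinct design points is polylogarithmic in $T$. A lower bound shows that $\sqrt T$ and polynomial factors in $d$ and $1/\eta$ are necessary. The guarantees concern evaluations, not running time.

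## 1 Introduction

Simulation optimization and hyperparameter tuning both require the global minimum of a function that can only be sampled with noise. We consider

$$f^*=\min_{x\in\mathcal X}f(x),$$

where $\mathcal X\subset\mathbb R^d$ is a known nonempty compact convex set. An algorithm chooses $x_1,\dots,x_T\in\mathcal X$ sequentially and observes $y_t=f(x_t)+\xi_t$. Its cumulative regret is $R_T=\sum_t(f(x_t)-f^*)$. The simple regret of a returned point $\hat x$ is $f(\hat x)-f^*$.

### 1.1 Motivation

Wang, Zhang, Ng and Pedrielli (2022) point out that embedding methods commit to a subspace which may be wrong and whose dimension is rarely known. Their algorithm, MamBO, responds with a weighted sum of Gaussian process (GP) models on different embeddings. Its convergence argument rests on the design becoming dense in $\mathcal X$. That gives no rate, and filling $\mathcal X$ takes exponentially many points.

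This leaves a basic question. Suppose the objective really is an aggregate of low-dimensional models. Can it be optimized with polynomially many evaluations when none of the embeddings is known? Together they may span $\mathbb R^d$, so there need not be any active subspace to find.

### 1.2 Related Work

Random embedding methods assume one active subspace (Wang et al., 2016). Djolonga et al. (2013) learn that subspace under a conditioning assumption on the gradients, with a $T^{4/5}$ regret term under noise. Additive and restricted projection pursuit models were studied by Kandasamy et al. (2015) and Li et al. (2016). Recent single-index and multi-index bandit bounds concern random contexts and have order at least $T^{2/3}$ for their general model classes (Dey et al., 2026a,b).

For a known GP prior, nearly square-root regret was proved by Scarlett (2018) in one dimension, and by Iwazaki (2025) and Takeno and Iwazaki (2026) in fixed dimension. Those arguments need twice differentiable paths. Bounds for an unknown prior grow polynomially with the number of candidates (Ziomek et al., 2025; Sandberg and Haghir Chehreghani, 2025). For embeddings, that number is exponential in $d$. We know of no published bound of order $\mathrm{poly}(d,\log T)\sqrt T$ even for one Matérn component on an arbitrary unknown embedding.

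The closest technique is that of Liu (2025), who recovers sums of ridge functions in polynomial time by locating Gaussian-windowed Fourier mass near the hidden directions. We borrow this way of detecting directions. Liu's embeddings are one-dimensional and separated, and the queries range far outside the region being reconstructed. When queries must stay in the domain, uniform recovery of a single ridge function is already intractable (Mayer et al., 2015; Doerr and Mayer, 2021).

Our perturbation model follows smoothed analysis (Spielman and Teng, 2004). Lemma 1 is a continuous relative of the isolation lemma (Mulmuley et al., 1987). Lemma 3 plays the role that self-similarity plays for confidence bands (Giné and Nickl, 2010).

### 1.3 Illustration and Contributions

**Example 1.** Let $\mathcal X=[-1,1]^d$ and $f(x)=\mu(a\cdot x/d)$, with $a\in\{\pm1\}^d$ unknown. Suppose that $\mu$ is smooth, vanishes on $(-\infty,1/2]$ and is negative at $1$. A query chosen without knowledge of $a$ sees a nonzero mean with probability at most $e^{-d/8}$.

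Now add a small rough random function to $\mu$. This leaves a weak high-frequency signal in direction $a$ throughout the domain. We show that such signals suffice even when many embeddings overlap, and that they can be read while sampling only near-optimal points.

Our contributions are as follows.

1. We construct an aggregated surrogate that learns its embeddings and is uniformly accurate on any convex region, using polynomially many design points inside that region (Theorem 1).
2. We prove square-root expected regret with polynomial dependence on $d$ and $m$ (Theorem 2). For simple regret, no model parameter has to be known (Corollary 1).
3. We prove a lower bound of the same form (Theorem 3).

Section 2 sets out the model and Section 3 gives the algorithms. Sections 4 and 5 state the upper and lower bounds, and Section 6 concludes. All proofs are in the appendix.

## 2 Background

### 2.1 Perturbed Aggregated Model

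Fix an integer $k\ge1$. The constants $c,C,M_0$ depend only on $k$, and $c,C$ may change between occurrences. Let $\mathbb B(r)$ be the closed Euclidean ball of radius $r$ about $0$. The $C^\nu$ norm controls the derivatives up to order $\lceil\nu\rceil-1$ and the Hölder seminorm of exponent $\nu-\lceil\nu\rceil+1$ of the highest ones.

**Assumption 1.** For some $\eta\in(0,1]$ and $L\ge1$,

$$f(x)=\sum_{i=1}^m w_i\,(\mu_i+\eta G_i)(\Pi_ix),\qquad w_i\ge0,\quad \sum_iw_i\le1,$$

where:

- $\Pi_i\in\mathbb R^{d_i\times d}$, with $1\le d_i\le k$ and $\operatorname{diam}(\Pi_i\mathcal X)\le L$;
- $\mu_i$ is deterministic, with $\|\mu_i\|_{C^{\nu_i}(\mathbb R^{d_i})}\le1$ and $\nu_i\in[1/k,k]$;
- the $G_i$ are independent, continuous, centered Matérn GPs of unit variance, with spectral densities $S_i(u)\propto(1+|u|^2)^{-\nu_i-d_i/2}$.

The objects $w_i,\Pi_i,d_i,\nu_i,\mu_i$ are fixed and unknown. Length scales are absorbed into $\Pi_i$. Taking $\mu_i=0$ and $\eta=1$ gives the aggregated GP prior, whose covariance is the sum of the embedded covariances with weights $w_i^2$.

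**Assumption 2.** Conditionally on the $G_i$ and on everything up to the choice of $x_t$, we have $\mathbb E e^{\lambda\xi_t}\le e^{\lambda^2/2}$ for all real $\lambda$.

This includes heteroscedastic Gaussian noise with unknown variance at most one.

### 2.2 Gaussian Tools

We use the following standard facts (Bogachev, 1998). A real function $h(v)=\int e^{\mathrm iu\cdot v}a(u)\,du$ has squared Cameron–Martin norm $\|h\|_i^2=\int|a|^2/S_i$ for $G_i$.

- If $h_1,\dots,h_J$ are orthogonal in this norm, then $G_i=\sum_l\chi_lh_l+G_i'$. Here the $\chi_l\sim N(0,\|h_l\|_i^{-2})$ and $G_i'$ are all independent.
- Shifting a Gaussian measure by an element of norm $\sigma$ gives the density $e^{\sigma X-\sigma^2/2}$, where $X$ is standard normal.
- Suppose a stationary centered GP in dimension at most $k$ has variance at most $C$ and spectrum in $\mathbb B(1)$. Its absolute value exceeds $C(1+t)$ somewhere on a given unit ball with probability at most $2e^{-t^2}$. This follows from Dudley's bound and Gaussian concentration.

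## 3 Aggregation with Learned Embeddings

### 3.1 Overview

The algorithm keeps a short list of convex regions that contain all near-optimal points. It rescales each region, learns embeddings there, and fits an aggregated surrogate. It then covers the surrogate's near-minimizers by new convex regions. A weak component is learned only when the target accuracy makes it relevant.

### 3.2 Local Aggregated Model

Fix an integer $M$. Let $Z$ be a standard normal vector in $\mathbb R^d$ conditioned on $|Z|\le M$. The parameters $\delta,q,\rho,\tau,n$ are integer powers of $M$ whose exponents depend only on $k$. They are listed in (5).

**Algorithm 1 (local aggregated model).** The input is a nonempty compact convex $D\subset\mathcal X$, a level $b$ and a scale $\epsilon>0$.

1. *Rescale.* By John's ellipsoid theorem, choose $x_0$ and a possibly singular $A\in\mathbb R^{d\times d}$ with
$$x_0+A\mathbb B(M)\subset D\subset x_0+A\mathbb B(dM).$$
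Put $K=\{z\in\mathbb B(dM):x_0+Az\in D\}$ and $F(z)=(f(x_0+Az)-b)/\epsilon$. To *observe* $F(z)$, take $\lceil\epsilon^{-2}\rceil$ replications and rescale their mean in the same way.
2. *Detect.* Obtain observations $o_t$ at independent copies $Z_1,\dots,Z_n$ of $Z$. Put
$$\hat Y(\omega)=\frac1n\sum_to_te^{-\mathrm i\omega\cdot Z_t},\qquad \hat\Omega=\{\omega\in\mathbb B(2\rho):|\hat Y(\omega)|\ge\tau\}.$$
3. *Embed.* Choose subspaces $E_1,\dots,E_m$, each spanned by at most $k$ rational vectors, with $\hat\Omega\subset\bigcup_j(E_j+\mathbb B(M))$. If there are none, take $E_j=\{0\}$. Let $\Theta_j$ be the orthogonal projection onto $E_j$.
4. *Aggregate.* Let $V$ be spanned by the polynomials of degree at most $k$ in $z$ and those of degree less than $q$ in $\Theta_jz$, for $j\le m$. Put $p=\dim V$. Choose nodes $z_1,\dots,z_p\in K$ that maximize the absolute determinant of the evaluation matrix of a basis of $V$.
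5. *Fit.* For each node, average observations at $(1-\delta)z_l+\delta Z$ over $n$ fresh copies of $Z$, and round to the nearest multiple of $1/n$. Let $\hat F\in V$ interpolate these values.
6. Return $\hat f(x)=b+\epsilon\hat F(z)$, where $z$ is the least-norm point of $K$ with $x=x_0+Az$.

The rational subspaces and the rounding leave only countably many possible outputs. We take the first feasible tuple in a fixed enumeration and fix all other selections in advance. This makes both algorithms measurable.

**Theorem 1.** *Under Assumptions 1–2, let $M\ge M_0dmL/\eta$. There is an event $\mathcal G(M)$, determined by the $G_i$ and of probability at least $1-2e^{-M}$, with the following property. Fix any realization in $\mathcal G(M)$ and any input satisfying*

$$e^{-M/2}\le\epsilon\le M,\qquad \sup_D|f-b|\le\epsilon .$$

*Then Algorithm 1 makes at most $M^c$ observations of $F$, all at points of $D$. With probability at least $1-e^{-M}$,*

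$$\sup_D|\hat f-f|\le\epsilon/M .$$

One event serves all inputs, so $D$ may depend on earlier data.

### 3.3 Search and Allocation

For $T\ge8$, put

$$\Lambda=\frac{dmL\log T}{\eta},\quad H=\lceil M_0\Lambda\rceil,\quad Q=H^8,\quad M=(8Q)^2,\quad \epsilon_j=M(8Q)^{-j}.$$

**Algorithm 2.** Start with $j=0$, $\mathcal D_0=\{\mathcal X\}$ and $b_0=0$. Write $\mathcal X_j=\bigcup_{D\in\mathcal D_j}D$. While $\epsilon_j\ge T^{-1/2}$:

1. Run Algorithm 1 on each $D\in\mathcal D_j$ with level $b_j$ and scale $\epsilon_j$. Define $\hat f(x)$ on $\mathcal X_j$ from the first region containing $x$.
2. Put $b_{j+1}=\inf_{\mathcal X_j}\hat f$.
3. Choose a smallest family $\mathcal D_{j+1}$ of compact convex sets whose union satisfies
$$\{\hat f\le b_{j+1}+3\epsilon_{j+2}\}\subset\mathcal X_{j+1}\subset\{\hat f\le b_{j+1}+7Q\epsilon_{j+2}\},\tag{1}$$
and increase $j$ by one.

When the loop ends, or if no finite family exists, spend the remaining budget at one point of $\mathcal X_j$. Stop as soon as $T$ evaluations have been made.

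## 4 Regret Analysis

**Theorem 2.** *Under Assumptions 1–2, Algorithm 2 satisfies*

$$\mathbb E R_T\le\left(\frac{dmL\log T}{\eta}\right)^{c}\sqrt T ,$$

*where $c$ depends only on $k$. The expected number of distinct design points is at most $\Lambda^c$.*

The proof has two parts. Theorem 1 improves the accuracy on each region. The next lemma shows that a constant number of convex regions suffices on average, in every dimension and at every scale. Write $S(\epsilon)=\{x\in\mathcal X:f(x)\le f^*+\epsilon\}$.

**Lemma 1.** *Let $H\ge M_0dmL/\eta$, and let $\mathcal R(H)$ be the event of probability at least $1-e^{-H}$ in Lemma 2. For every $\epsilon\ge e^{-H}$ there is a random variable $N_\epsilon\ge1$ with $\mathbb EN_\epsilon\le6$ such that, on $\mathcal R(H)$, the set $S(\epsilon)$ is covered by at most $N_\epsilon$ compact convex subsets of $S(H^8\epsilon)$.*

Algorithm 2 needs upper bounds on $k,m,L$ and $1/\eta$. For simple regret these can be dropped.

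**Corollary 1.** *There is one algorithm, given only $\mathcal X$ and $T\ge8$, such that every model satisfying Assumptions 1–2, for any $k$, has*

$$\mathbb E[f(\hat x)-f^*]\le\Lambda^{c(k)}/\sqrt T .$$

**Remark 1.** Theorem 2 also addresses large budgets. Additional evaluations go mainly to replication, and the expected number of sample means used for fitting is polylogarithmic in $T$.

## 5 A Lower Bound

**Theorem 3.** *Let $\mathcal X=[-1,1]^d$, $m=d_1=1$, $L=2$ and $\nu_1\in[1/k,k]$, with independent standard normal noise. There are $c,\eta_0,d_0>0$, depending only on $k$, such that the following holds. If $d\ge d_0$, $0\le\eta\le\eta_0$ and $T\le e^{d/16}$, then every algorithm has an instance with*

$$\mathbb ER_T\ge c\min\{T,\sqrt{dT}/\eta\}.$$

With $\eta=0$, regret stays linear for exponentially long. With $\eta=\eta_0$ and $d=\lceil16\log T\rceil$, the bound shows that the exponent $1/2$ in Theorem 2 cannot be lowered.

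## 6 Conclusions

For aggregated objectives, the price of unknown embeddings is exponential in the worst case and polynomial after a small rough perturbation. In particular, it is polynomial under aggregated Matérn priors.

Three limitations remain. The exponent $c$ is large and has not been optimized. The searches over frequencies, subspaces, nodes and covers are not claimed to run in polynomial time. Finally, the proof needs roughness, so it does not cover unperturbed squared exponential components.

## Appendix

In Sections A–C we translate so that $0\in\mathcal X$. We put $g_i=\mu_i/\eta+G_i$, and rename $\eta w_i$ as $w_i$ and $L/\eta$ as $L$. Thus

$$f(x)=\sum_iw_ig_i(\Pi_ix),\qquad \|\mathbb Eg_i\|_{C^{\nu_i}}\le L,\qquad \Pi_i\mathcal X\subset\mathbb B(L).$$

Let $\alpha=1/(2k)$, $\bar\nu_i=\min(\nu_i,2)$ and $\mathcal U_i=\mathbb B(2dL)\subset\mathbb R^{d_i}$.

The constant $M_0$ is chosen last. Hence $M$ and $H$ exceed $CdmL$ for every constant $C$ that occurs, and $e^{M/2}$ exceeds every fixed power of $M$ that occurs.

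## A Proof of Theorem 1

### A.1 Regularity of the components

**Lemma 2.** *Let $H\ge M_0dmL$. With probability at least $1-e^{-H}$, the following hold for all $i$ and all $0<r\le1$. We call this event $\mathcal R(H)$.*

*(a) $\|g_i\|_{C^\alpha(\mathcal U_i)}\le H$.*

*(b) If $v+\mathbb B(r)\subset\mathcal U_i$, some polynomial $P$ of degree at most $k$ satisfies*
$$\|g_i(v+r\,\cdot)-P\|_{C^\alpha(\mathbb B(1))}\le H^3(r^{\nu_i}+e^{-H}).$$

*(c) On any convex subset of $\mathcal U_i$ of diameter at most $r$, the function $g_i$ is within $H^3(r^{\bar\nu_i}+e^{-H})$ of an affine function.*

*Proof.* Write $g_i=\sum_{j\ge0}g_{ij}$ as follows. Split the spectrum of $G_i$ into $\mathbb B(1)$ and the dyadic annuli. Split the mean by its Littlewood–Paley decomposition, whose $j$th piece has $l$th derivatives bounded by $CL2^{j(l-\nu_i)}$.

Cover $\mathcal U_i$ by $(CdL2^j)^k$ balls of radius $2^{-j}$. Apply the supremum bound of Section 2.2, with $t^2=C(H+j)$, to the rescaled derivatives of the Gaussian pieces. A union bound gives, with probability at least $1-e^{-H}$,

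$$\sup_{\mathcal U_i}|\nabla^lg_{ij}|\le H'(j+1)2^{j(l-\nu_i)},\qquad H'=C(\sqrt H+L),$$

for all $i$, $j$ and $0\le l\le k+1$. Interpolating between $l=0$ and $l=1$ and summing over $j$ gives (a), since $CH'\le H$.

For (b), subtract the Taylor polynomial of degree $k$ at $v$ from each piece with $2^jr\le1$. After rescaling, its remainder has $C^\alpha$ norm at most $CH'(j+1)(2^jr)^{k+1-\nu_i}r^{\nu_i}$. Each other piece has norm at most $CH'(j+1)(2^jr)^{\alpha-\nu_i}r^{\nu_i}$. The total is at most $CH'(1+\log\frac1r)r^{\nu_i}$.

For (c), use Taylor polynomials of degree one. A piece with $2^jr\le1$ contributes at most $CH'(j+1)r^22^{j(2-\nu_i)}\le CH'(j+1)r^{\bar\nu_i}$. Bound the other pieces by their suprema. The total is at most $CH'(1+\log\frac1r)^2r^{\bar\nu_i}$.

Both claims now follow from $(1+\log\frac1r)^2r^\nu\le CH^2(r^\nu+e^{-H})$, valid for $\nu\ge1/k$. ∎

### A.2 Roughness in every window

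Let $Z^\circ$ be an unconditioned standard normal vector, and put $\zeta=e^{-M^2/8}$. Since $\mathbb P(|Z^\circ|>M)\le\zeta$, every bounded measurable $h$ satisfies

$$|\mathbb Eh(Z)-\mathbb Eh(Z^\circ)|\le2\zeta\|h\|_\infty.\tag{2}$$

A *window* is a triple $(x_0,A,b)$ with $x_0+A\mathbb B(M)\subset\mathcal X$ and $|b|\le2M$. For a window, define

$$Y(\omega)=\mathbb E_Z[(f(x_0+AZ)-b)e^{-\mathrm i\omega\cdot Z}],\qquad s_i=\|\Pi_iA\|,\qquad a_i=w_is_i^{\nu_i}.$$

Put $B_i=\Pi_iA/s_i$, with $B_i=0$ if $s_i=0$. Note that $s_i\le L/(2M)\le1$.

**Lemma 3.** *There is an event $\mathcal G(M)\subset\mathcal R(M)$ of probability at least $1-2e^{-M}$ on which the following holds. For every window, every $i$ with $a_i\ge e^{-M}$, and every $u\in\mathbb R^{d_i}$ with $|u|\le e^M$, some $\omega$ satisfies*

$$|\omega-B_i^\top u|\le2M^5,\qquad |Y(\omega)|\ge a_i(M^5+|u|)^{-3k}.$$

*Proof.* First fix the window, $i$ and $u$, and put $R=M^5+|u|$. Choose a unit vector $u_*$ with $B_iB_i^\top u_*=u_*$ and $u_*\cdot u\ge0$. For $1\le l\le M^4$, set

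$$u_l=u+lMu_*,\qquad\omega_l=B_i^\top u_l.$$

Then $|\omega_l-B_i^\top u|\le M^5$. Since $|B_i^\top v|\ge|v\cdot u_*|$ for all $v$, we also have $|\omega_l\pm\omega_{l'}|\ge M$ for $l\ne l'$.

With $U$ uniform in the unit ball of $\mathbb R^{d_i}$, define

$$h_l(v)=\mathbb E_U\cos\big((u_l+U)\cdot(v-\Pi_ix_0)/s_i\big).$$

The spectrum of $h_l$ consists of the balls of radius $1/s_i$ about $\pm u_l/s_i$. These balls are all disjoint, so the $h_l$ are orthogonal. Moreover,

$$\|h_l\|_i^2\le Cs_i^{d_i}(R/s_i)^{2\nu_i+d_i}\le CR^{3k}s_i^{-2\nu_i}.$$

Decompose $G_i=\sum_l\chi_lh_l+G_i'$, and condition on $G_i'$ and the other components. The variables $w_i\chi_l$ are independent Gaussians with standard deviations at least $a_iR^{-3k/2}/C$. The vector $(\operatorname{Re}Y(\omega_l))_l$ equals $\Gamma(w_i\chi)$ plus a fixed vector. By (2), the entry $\Gamma_{l'l}$ is within $2\zeta$ of

$$\tfrac12\,\mathbb E_U\Big[e^{-|\omega_l+B_i^\top U-\omega_{l'}|^2/2}+e^{-|\omega_l+B_i^\top U+\omega_{l'}|^2/2}\Big].$$

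So the diagonal entries exceed $0.3$, and the others have modulus at most $3\zeta$. Hence $\|\Gamma v\|_\infty\ge\|v\|_\infty/4$ for all $v$.

The event $\max_l|Y(\omega_l)|\le2a_iR^{-3k}$ therefore confines $w_i\chi$ to a cube of side $16a_iR^{-3k}$. Its probability is at most $(CR^{-3k/2})^{M^4}\le e^{-M^4}$.

We now make this uniform. All the quantities involved depend on the window and on $u$ only through

$$\big((\Pi_jx_0,\Pi_jA)_{j\le m},\,b,\,u\big).$$

This tuple has at most $M$ coordinates, each bounded by $e^M$. For each $i$, take an $e^{-M^2}$-net, in the maximum norm, inside the set of admissible tuples. It needs at most $e^{2M^3}$ points. With probability at least $1-me^{2M^3-M^4}\ge1-e^{-M}$, every net point has $\max_l|Y(\omega_l)|>2a_iR^{-3k}$. Let $\mathcal G(M)$ be the intersection of this event with $\mathcal R(M)$.

By Lemma 2(a), passing to a nearest net point changes $Y$ by at most $e^{-\alpha M^2/2}$, uniformly in $\omega$. This is negligible compared with $a_iR^{-3k}\ge e^{-5kM}$. Since $s_i\ge e^{-kM}$, the same move changes $B_i^\top u$ by at most $1$, and changes $a_iR^{-3k}$ by a factor in $[0.9,1.1]$. The claim follows. ∎

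### A.3 Local representation and tuning

Fix a realization in $\mathcal G(M)$ and an input as in Theorem 1. Since $|f|\le M$, the triple $(x_0,A,b)$ is a window. Also $|F|\le1$ on $K$, so $|Y|\le\epsilon$. Lemma 3 with $u=0$ gives

$$a_i\le M^{15k}\epsilon,$$

and this bound is trivial when $a_i<e^{-M}$.

We claim that on $K$,

$$F(z)=P(z)+\sum_i\phi_i(B_iz),\qquad \|\phi_i\|_{C^\alpha(\mathbb B(dM))}\le M^{2k+3}\,\frac{a_i+e^{-M}}{\epsilon}\le M^{c_1},\tag{3}$$

where $\deg P\le k$ and $c_1=17k+4$. Indeed, put $r=dMs_i$, so that $\Pi_ix_0+\mathbb B(r)\subset\mathcal U_i$ and $w_ir^{\nu_i}\le M^{2k}a_i$. If $0<r\le1$, use Lemma 2(b). If $r>1$, use Lemma 2(a) and $w_i\le w_ir^{\nu_i}$. If $r=0$, the component is constant.

By (3), $|P|\le M^{c_1+1}$ on $\mathbb B(M)$. Restricting $P$ to lines through $0$ gives $|P|\le Cd^kM^{c_1+1}$ on $\mathbb B(2dM)$. Markov's polynomial inequality then bounds $|\nabla P|$ on $\mathbb B(dM)$ by a constant times this. Hence

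$$\|F\|_{C^\alpha(K)}\le M^{c_2},\qquad c_2=c_1+k+3.\tag{4}$$

Choose the parameters in the following order:

$$\begin{gathered}\delta=M^{-3-2k(c_2+2)},\qquad q=M^5\delta^{-2},\qquad\kappa=M^{-3}q^{-k},\qquad\theta=\kappa M^{-2k-6},\\ \rho=M^{k+8}(M^{c_1+2}/\kappa)^{2k},\qquad\tau=\theta(M\rho)^{-3k},\qquad n=M^3\tau^{-2}.\end{gathered}\tag{5}$$

Then $p\le(d+1)^k+mq^k\le Mq^k$. So $p\kappa\le M^{-2}$, and the algorithm makes $n(p+1)\le M^c$ observations.

For $z\in K$, convexity gives $z'=(1-\delta)z+\delta Z\in K$. Put $\tilde F(z)=\mathbb E_ZF(z')$. By (4),

$$\sup_K|\tilde F-F|\le M^{c_2}(2\delta M^2)^\alpha\le M^{-2}.\tag{6}$$

### A.4 Sampling error

Each observation of $F$ has conditionally centered, 1-sub-Gaussian error. For fixed $\omega$, the Azuma–Hoeffding inequality gives

$$\mathbb P\big(|\hat Y(\omega)-Y(\omega)/\epsilon|>\tau/4\big)\le4e^{-M^3/C}.$$

Outside an event of probability $2ne^{-(M-1)^2/2}$, all $|o_t|\le M$. In that case $\hat Y$ and $Y/\epsilon$ are both $M^2$-Lipschitz. The ball $\mathbb B(2\rho)$ has a $\tau/(8M^2)$-net with $M^{Cd}\le e^{M^2}$ points.

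The same concentration bound applies to each node average, conditionally on the past. So with probability at least $1-e^{-M}$,

$$\sup_{\mathbb B(2\rho)}|\hat Y-Y/\epsilon|\le\tau/2,\qquad\max_l|\hat F(z_l)-\tilde F(z_l)|\le\kappa.\tag{7}$$

Assume (7) from now on.

### A.5 Accuracy of the embeddings

We first show that Step 3 is feasible. Suppose $\omega$ is at distance at least $M/2$ from the row space of every $\Pi_iA$. Extend $g_i$ by zero outside $\mathcal U_i$. In each term of $Y$, replace $Z$ by $Z^\circ$ and integrate over the orthogonal complement of that row space. This produces a factor at most $\zeta$. With (2), we get $|Y(\omega)|\le9M\zeta<\epsilon\tau/2$, so $\omega\notin\hat\Omega$.

Thus the bounded set $\hat\Omega$ lies within $M/2$ of the union of the true row spaces. Sufficiently close rational subspaces are therefore feasible.

Call $i$ *visible* if $a_i\ge\theta\epsilon$, which implies $a_i\ge e^{-M}$. We claim that for any feasible choice, each visible $i$ has an index $j$ with

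$$\|B_i(I-\Theta_j)\|\le M^{k+6}/\rho.\tag{8}$$

For $t\in\{1,\dots,mk\}/(mk)$, apply Lemma 3 to

$$u(t)=\rho\,(1,t,\dots,t^{d_i-1})/\sqrt k .$$

The resulting $\omega$ has $|\omega|\le2\rho$ and $|Y(\omega)|/\epsilon\ge\theta(2\rho)^{-3k}\ge2\tau$. So $\omega\in\hat\Omega$, and $B_i^\top u(t)$ is within $3M^5$ of some $E_j$. By the pigeonhole principle, one $j$ serves $k$ values of $t$.

The vector polynomial $(I-\Theta_j)B_i^\top u(t)$ has degree less than $k$. Its norm is at most $3M^5$ at $k$ points of $[0,1]$ spaced at least $1/(mk)$ apart. Lagrange interpolation bounds each coefficient by $3k(2mk)^{k-1}M^5$. These coefficients are the columns of $(I-\Theta_j)B_i^\top$ multiplied by $\rho/\sqrt k$, which proves (8).

### A.6 Interpolation

We show that $\tilde F$ is within $\kappa$ of an element of $V$, uniformly on $K$. The polynomial $\mathbb E_ZP(z')$ belongs to $V$. By (3), an invisible component contributes at most $2\theta M^{2k+3}\le\kappa/M^2$.

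For a visible component, replace $\phi_i(B_iz')$ by $\phi_i(B_i\Theta_jz')$. Both arguments lie in $\mathbb B(dM)$, so by (8) the error is at most

$$M^{c_1}(M^{k+8}/\rho)^\alpha=\kappa/M^2.$$

Extend $\phi_i$ by zero and replace $Z$ by $Z^\circ$, at a further cost of $2\zeta M^{c_1}$. The resulting function is

$$z\mapsto\mathbb E\,\phi_i\big(B_i\Theta_j((1-\delta)z+\delta Z^\circ)\big),$$

and it depends only on $\Theta_jz$.

Differentiating the Gaussian density bounds its $q$th derivative in any unit direction by $M^{c_1}\delta^{-q}\sqrt{q!}$, since the $q$th Hermite polynomial has Gaussian $L^2$ norm $\sqrt{q!}$. Its Taylor polynomial of degree $q-1$ at $0$ lies in $V$. On $K\subset\mathbb B(M^2)$, the Taylor error is at most

$$M^{c_1}(M^2/\delta)^q/\sqrt{q!}\le M^{c_1}(e/M)^{q/2}.$$

Summing over the components gives $v\in V$ with $\sup_K|v-\tilde F|\le3m\kappa/M^2\le\kappa$.

The maximal determinant in Step 4 is nonzero because $K$ has interior. By Cramer's rule and maximality, every Lagrange basis function is bounded by $1$ on $K$. By (7), $|\hat F-v|\le2\kappa$ at the nodes, so $|\hat F-v|\le2p\kappa$ on $K$. With (6),

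$$\sup_K|\hat F-F|\le2p\kappa+\kappa+M^{-2}\le1/M.\qquad∎$$

## B Proof of Lemma 1

### B.1 Rescaling

Define $r_i$ by $w_ir_i^{\bar\nu_i}=H^4\epsilon$, with $r_i=\infty$ if $w_i=0$. Let $I=\{i:r_i\le1/4\}$, and put

$$\Phi(x)=(\Pi_ix/r_i)_{i\in I}\in\mathbb R^\ell,\qquad \ell\le mk\le H.$$

Normalize volume on $\mathbb R^\ell$ so that the unit ball has volume one, and set

$$N_\epsilon=\operatorname{vol}\big(\Phi(S(\epsilon))+\mathbb B(1)\big).$$

If $I$ is empty, put $N_\epsilon=1$ and use the single set $\operatorname{conv}S(\epsilon)$ in B.3.

### B.2 Expected volume

In each dimension $d_i$, fix a smooth radial function $\psi$, nondecreasing in $|v|$, with $\psi(v)=|v|^2-9$ for $|v|\le2$ and $\psi(v)=0$ for $|v|\ge3$. Fourier scaling gives $\|\psi(\cdot/\lambda)\|_i\le C\lambda^{-\nu_i}$ for $0<\lambda\le1$.

Put $\lambda_i=r_i$ if $\nu_i\le2$, and $\lambda_i=1$ otherwise. For $z=(z_i)_{i\in I}\in\mathbb R^\ell$, shift each $g_i$ with $i\in I$ by

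$$v\mapsto\frac{H\epsilon\lambda_i^2}{w_ir_i^2}\,\psi\Big(\frac{v-r_iz_i}{\lambda_i}\Big).$$

Each shift has norm at most $CH\epsilon/(w_ir_i^{\bar\nu_i})=CH^{-3}$. The joint shift therefore has norm $\sigma\le H^{-2}$.

Up to a constant, the shift adds $H\epsilon\,\Psi(\Phi(x)-z)$ to $f(x)$, where

$$\Psi(v)=\sum_{i\in I}\frac{\lambda_i^2}{r_i^2}\big(\psi(r_iv_i/\lambda_i)+9\big).$$

Since $r_i\le\lambda_i$, we have $\Psi(v)=|v|^2$ for $|v|\le2$, and $\Psi(v)\ge\min(|v|^2,4)$ everywhere.

Let $\mathcal A_z$ be the event that some $x\in S(\epsilon)$ has $|\Phi(x)-z|\le1$. Let $\mathcal B_z$ be the event that every minimizer $x'$ of $f$ has $|\Phi(x')-z|^2\le1+1/H$.

On $\mathcal A_z$, every minimizer $x'$ of the shifted objective satisfies

$$H\epsilon\,\Psi(\Phi(x')-z)\le f(x)-f(x')+H\epsilon\le(H+1)\epsilon.$$

So the shift maps $\mathcal A_z$ into $\mathcal B_z$. Splitting the Cameron–Martin density at $\sigma X=1$ gives

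$$\mathbb P(\mathcal A_z)\le\mathbb E\big[\mathbf 1_{\mathcal B_z}e^{\sigma X-\sigma^2/2}\big]\le e\,\mathbb P(\mathcal B_z)+\mathbb P(X>\sigma^{-1}-\sigma)\le e\,\mathbb P(\mathcal B_z)+e^{-H^4/4}.$$

For every realization, the set of $z$ for which $\mathcal B_z$ holds lies in a ball of volume $(1+1/H)^{\ell/2}\le\sqrt e$. Also $r_i\ge e^{-kH}$, so $\mathcal A_z$ is empty unless $|z|\le e^{H^2}$. Integrating over that ball gives

$$\mathbb EN_\epsilon=\int\mathbb P(\mathcal A_z)\,dz\le e^{3/2}+e^{H^3-H^4/4}\le6.$$

### B.3 The convex cover

Take a maximal subset of $\Phi(S(\epsilon))$ with pairwise distances greater than $2$. The unit balls about its points are disjoint, so it has at most $N_\epsilon$ points. For each such point $z$, let

$$D_z=\operatorname{conv}\{x\in S(\epsilon):|\Phi(x)-z|\le2\}\subset\mathcal X .$$

These compact convex sets cover $S(\epsilon)$.

Now work on $\mathcal R(H)$. For $i\in I$, the set $\Pi_iD_z$ has diameter at most $4r_i\le1$. By Lemma 2(c), the term $w_ig_i(\Pi_ix)$ is within $17H^7\epsilon$ of an affine function on $D_z$. For $i\notin I$, we have $w_i\le16H^4\epsilon$, so the term has modulus at most $16H^5\epsilon$.

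Hence $f$ is within $17mH^7\epsilon$ of an affine function on $D_z$. An affine function has the same maximum on a compact set as on its convex hull. Therefore, on $D_z$,

$$f\le f^*+(1+34mH^7)\epsilon\le f^*+H^8\epsilon.\qquad∎$$

## C Proofs of Theorem 2 and Corollary 1

### C.1 The invariant

Suppose that $\mathcal G(M)\cap\mathcal R(H)$ holds and that every completed call to Algorithm 1 meets its error bound. We show that at each stage reached,

$$S(\epsilon_{j+1})\subset\mathcal X_j,\qquad\sup_{\mathcal X_j}|f-b_j|\le\epsilon_j,\qquad|\mathcal D_j|\le N_{5\epsilon_{j+1}}.\tag{9}$$

All scales used are admissible in Theorem 1 and Lemma 1, because $T^{-1/2}\ge e^{-M/2}$ and $T^{-1/2}/M\ge e^{-H}$. For $j=0$, (9) follows from $|f|\le M$.

Assume (9) for $j$, and write $\Delta=\epsilon_{j+2}=\epsilon_j/M$. Then $|\hat f-f|\le\Delta$ on $\mathcal X_j$, and $|b_{j+1}-f^*|\le\Delta$.

The left set in (1) thus contains $S(\Delta)$ and is contained in $S(5\Delta)$. Since $5Q\Delta\le\epsilon_{j+1}$, the set $S(5Q\Delta)$ lies in $\mathcal X_j$, and hence in the right set in (1). Lemma 1 therefore supplies a feasible family with at most $N_{5\Delta}$ members.

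On $\mathcal X_{j+1}$ we have $-\Delta\le f-b_{j+1}\le(7Q+1)\Delta\le\epsilon_{j+1}$. This proves (9) for $j+1$.

### C.2 Regret and design size

By (9), every point of $\mathcal X_j$ has regret at most $2\epsilon_j$. Stage $j$ therefore costs at most

$$2\epsilon_j\,|\mathcal D_j|\,M^c\lceil\epsilon_j^{-2}\rceil\le2N_{5\epsilon_{j+1}}M^c(\epsilon_j^{-1}+\epsilon_j).$$

The final repeated point costs at most $2\sqrt T$. The scales are deterministic and geometric, and $\mathbb EN_\epsilon\le6$. So the event considered in C.1 contributes at most $24M^c(\sqrt T+M)+2\sqrt T$ to $\mathbb ER_T$.

At most $T$ calls are made. On $\mathcal G(M)\cap\mathcal R(H)$, each has a valid input until the first failure. The complementary event thus has probability at most

$$e^{-H}+(T+2)e^{-M}\le T^{-2}.$$

Applying Lemma 2(a) at all levels above $H$ gives $\mathbb E\sup_{\mathcal X}f^2\le CH^2$. By the Cauchy–Schwarz inequality, the complementary event contributes at most $CH$.

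Since $\Lambda\ge2$ and $M\le C\Lambda^{16}$, we obtain $\mathbb ER_T\le\Lambda^c\sqrt T$. There are at most $3+\log T$ stages, so the expected number of distinct points is at most $6M^c(3+\log T)+2\le\Lambda^c$. ∎

### C.3 Unknown parameters

Put $J=\lceil\log_2T\rceil$ and $T'=\lfloor T/(2J^2)\rfloor$. For each $(k',j)\in\{1,\dots,J\}^2$, run Algorithm 2 with budget $T'$. Use $k'$ in place of $k$, and $2^j$ as the bound on each of $m$, $L$ and $1/\eta$.

From each run, select the point evaluated at a uniformly random time. Replicate each selected point $T'$ times, and return the one with the lowest sample mean. If $T'<8$, return any point.

Overestimating $m$, $L$ or $1/\eta$ is permitted, since zero-weight components can be added and only lower bounds on $H$ and $M$ were used. By Theorem 2, the run with $k'=k$ and the least valid $j$ selects a point with expected regret at most $\Lambda^c/\sqrt{T'}$. The final comparison adds at most $2\sqrt{2\log(2J^2)/T'}$.

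If that run is not in the list, or if $T'<8$, then $T\le\Lambda^c$. The claim then follows from $\mathbb E\sup_{\mathcal X}|f|\le C\Lambda$ after enlarging $c$. ∎

## D Proof of Theorem 3

Choose a smooth $\mu$ with $\|\mu\|_{C^{\nu_1}}\le1$, with $\mu=0$ on $(-\infty,1/2]$, and with $\mu(1)=-c_0$, where $c_0>0$ depends only on $k$. Draw $a$ uniformly from $\{\pm1\}^d$, and set

$$f(x)=w\,(\mu+\eta G)(a\cdot x/d),\qquad w=\min\{1,c'\sqrt{d/T}/\eta\}.$$

Let $\mathcal H$ be the event that some query has $a\cdot x_t>d/2$. Before the first such query, the observations do not involve $\mu$. So $\mathbb P(\mathcal H)=\mathbb P_1(\mathcal H)$, where $\mathbb P_1$ is the joint law of $a$, $G$ and the history when $\mu$ is replaced by zero.

Let $\mathbb P_0$ be the corresponding law when the observations are pure noise. Under $\mathbb P_0$ the queries are independent of $a$, and Hoeffding's inequality gives

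$$\mathbb P_0(\mathcal H)\le Te^{-d/8}\le e^{-d/16}.$$

The chain rule gives

$$\mathrm{KL}(\mathbb P_1\|\mathbb P_0)\le\tfrac12Tw^2\eta^2\,\mathbb E\sup_{[-1,1]}G^2\le Cc'^2d.$$

By data processing, for small $c'$ and large $d_0$,

$$\mathbb P_1(\mathcal H)\le\frac{Cc'^2d+\log2}{d/16}\le\frac14 .$$

For small $\eta_0$, we also have $\mathbb P(2\eta\sup_{[-1,1]}|G|>c_0/2)\le1/4$. Outside these two events, every query satisfies $f(x_t)-f(a)\ge wc_0/2$. Thus $\mathbb ER_T\ge Twc_0/4$ on average over $a$, and hence for some fixed $a$. ∎
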